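\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\begin{document}

\title[Stable diameter bounds for random polytopes]{Stable Diameter Bounds for Arbitrary Perturbations of Random Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that, with high probability, the facet--ridge graph of $\conv\{\pm y_1z_1,\dots,\pm y_Nz_N\}$ has polynomial diameter simultaneously for all points $z_i$ within an inverse polynomial distance of independent isotropic log-concave random vectors. The non-zero weights $y_i$ must be fixed in advance, but the bound does not depend on them. The same holds when log-concave noise of size $\sigma$ is added to arbitrary points of the unit ball, with bounds polynomial in $N/\sigma$, and also, without weights, for non-symmetric convex hulls.
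\end{abstract}

\maketitle

\section{Introduction and notation}

In 1957 Hirsch conjectured that any two vertices of an $n$-dimensional polytope with $N$ facets are joined by a path of at most $N-n$ edges. Santos \cite{Sa} disproved this. Whether some polynomial in $N$ is an upper bound remains open, and is known as the ``polynomial Hirsch conjecture''. The best general estimates are refinements of the bound $N^{\log_2n+2}$ of Kalai and Kleitman \cite{KK} (see \cite{LGY} and the references therein).

Random polytopes entered the subject through the analysis of the simplex method. Borgwardt \cite{Bo} bounded the expected distance between the vertices maximizing two fixed linear functionals. Spielman and Teng \cite{ST} did the same for small Gaussian perturbations of arbitrary polytopes (see also \cite{BH}). The diameter, however, involves all pairs of vertices. The closest earlier work is that of Narayanan, Shah and Srivastava \cite{NSS}, who found in the Gaussian model a set of polynomial diameter carrying most of a curvature measure, and that of Bonnet, Dadush, Grupel, Huiberts and Livshyts \cite{BDGHL}, who obtained the bound $O(n^2N^{1/(n-1)}+n^54^n)$ for exponentially many normals uniformly distributed on the sphere.

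With smoothed analysis as one motivation, Alonso-Guti\'errez and Prochno \cite{AGP} considered the perturbations
$$
K_{N,y}=\conv\{\pm y_1X_1,\dots,\pm y_NX_N\},\qquad y\in\R^N,
$$
of a log-concave random polytope. They estimated the mean width for several random $y$, and gave a partial result for arbitrary $y$. Here we bound the diameter of the facet--ridge graph of $K_{N,y}$. The bound is the same for every $y$, although the polytope may be arbitrarily thin. It is also stable: it survives if an adversary, having seen the sample, moves every point by an inverse polynomial amount. Such a move need not preserve the combinatorial type, and it may create exact degeneracies or arbitrarily small determinants.

Let us fix the notation. A random vector is log-concave if its density has a concave logarithm, and isotropic if it is centered with identity covariance. We write $\dist$ for the distance in the vertex--edge graph of a polytope $P$ and $\diam P$ for the diameter of this graph. The diameter of the facet--ridge graph of a polytope $K$ is denoted by $\Delta(K)$. Thus $\Delta(K)=\diam K^\circ$ if the origin is an interior point of $K$.

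Our main result is the following. The case $x_i=0$, $\sigma=1$, $z_i=X_i$ concerns $K_{N,y}$ itself.

\begin{thm}\label{ThmWeights}
There is an absolute constant $C$ with the following property. Let $N\ge n\ge2$, $x_1,\dots,x_N\in B_2^n$, $0<\sigma\le1$, $0<t\le\frac12$, and let $X_1,\dots,X_N$ be independent isotropic log-concave random vectors in $\R^n$. Fix any $y\in\R^N$ with non-zero coordinates. Then, with probability at least $1-t$,
$$
\Delta\big(\conv\{\pm y_1z_1,\dots,\pm y_Nz_N\}\big)\le\Big(\frac N{\sigma t}\Big)^C
$$
simultaneously for all $z_1,\dots,z_N\in\R^n$ such that
\begin{equation}\label{Near}
\max_{1\le i\le N}|z_i-(x_i+\sigma X_i)|\le\Big(\frac{\sigma t}N\Big)^C.
\end{equation}
\end{thm}

Without weights, symmetry is not needed:

\begin{thm}\label{ThmHull}
Let $N>n\ge2$ and let $x_i,X_i,\sigma,t$ be as above. With probability at least $1-t$, all $z_1,\dots,z_N$ satisfying \eqref{Near} satisfy
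$$
\Delta\big(\conv\{z_1,\dots,z_N\}\big)\le\Big(\frac N{\sigma t}\Big)^C.
$$
\end{thm}

Since the adversary may round the data, the noise can be discrete, with logarithmically many random bits per coordinate:

\begin{cor}\label{CorGrid}
Let $N>n\ge2$ and let $x_i,\sigma,t,y$ be as above. Let $k\ge(N/\sigma t)^C$ be an integer and $z_i=x_i+\sigma\omega_i$, where the $\omega_i$ are independent and uniformly distributed on $[-1,1]^n\cap\frac1k\mathbb Z^n$. Then each of the two diameter bounds holds with probability at least $1-t$.
\end{cor}

We also obtain a deterministic statement. Near every configuration there is a ball of polynomially related radius that contains no polytope of large diameter:

\begin{cor}\label{CorPorous}
Let $N>n\ge2$, $x_1,\dots,x_N\in B_2^n$ and $0<\sigma\le1$. There are points $x_i'$ with $|x_i'-x_i|\le\sigma$ such that $\Delta(\conv\{z_1,\dots,z_N\})\le(N/\sigma)^C$ whenever $\max_i|z_i-x_i'|\le(\sigma/N)^C$.
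\end{cor}

The exponent $C$ is large and we do not compute it. The results do not settle the polynomial Hirsch conjecture.

The proof works in the polar polytope. At a vertex we hold a fixed proportion of the tight constraints in reserve. Releasing any one of them exposes a new random vector, so we have order $n$ trials, which is enough for a union bound over all vertices. A successful trial either leads to a common vertex or multiplies the volume of the normal cones reached so far. Measuring progress by this volume is an idea from \cite{BDEHN}. For stability, we show that the outcome of a trial is controlled by the signs of polynomially many polynomials, and that the adversary can produce few sign patterns.

Section \ref{Prelim} collects the tools. In Section \ref{Random} we treat well-rounded polytopes and prove Theorem \ref{ThmHull}. In Section \ref{Arbitrary} we pass to arbitrary weights and prove Theorem \ref{ThmWeights} and the corollaries.

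The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants, which may differ between occurrences. We write $|\cdot|$ for the Euclidean norm and for cardinality.

\section{Preliminary Results}\label{Prelim}

A sign condition of a family of polynomials is a set on which each of them has a prescribed sign in $\{-,0,+\}$.

\begin{thm}[\cite{PR}]\label{ThmPR}
The sign conditions of $m$ polynomials of degree at most $D$ on $\R^j$ have altogether at most $(CmD)^j$ connected components.
\end{thm}

A small ball with a random center meets very few of them. The argument is in the spirit of Vitushkin's variations (see \cite{YC}).

\begin{lemma}\label{LemCells}
Consider $m$ polynomials of degree at most $D$ on $\R^k$, and a Gaussian vector $Z$ with covariance $\sigma^2\mathrm{Id}$. If $r\le\sigma/(CmDk^2)$, the expected number of sign conditions meeting $Z+rB_2^k$ is at most $2(k+1)$.
\end{lemma}

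\begin{proof}
Let $S\supseteq rB_2^k$ be a simplex of Euclidean diameter at most $2kr$. If a sign condition meets $Z+S$, take a face $F$ of minimal dimension that it meets. It misses the relative boundary of $F$, so some component of its intersection with $\operatorname{aff}F$ is contained in $F$.

Fix a face of dimension $j$ and condition on its affine hull. Choose a point in each of the at most $(CmD)^j$ components in that affine hull. Each point lies in the face with probability at most $(2kr/\sigma)^j$. The expectation is therefore at most $\sum_{j\ge0}(k+1)^{j+1}(2CmDkr/\sigma)^j$.
\end{proof}

We also need a form of Sard's lemma which holds for many nearby functions at once.

\begin{lemma}\label{LemSard}
Let $0<\delta\le\frac12$, $T\ge2$ and $\vartheta\le\delta^3/(2T^4)$. Consider a family of pairs $(f_1,f_2)$ of convex $T$-Lipschitz functions on $[-1,T+2]$, any two pairs being uniformly within $\vartheta$ of each other. Call $u$ critical if there are a pair, a point $\tau\in[0,T]$ and subgradients $p_1,p_2$ of $f_1,f_2$ at $\tau$ with
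$$
|u-f_1(\tau)+f_2(\tau)|\le\vartheta,\qquad \tau|p_1-p_2|\le\delta.
$$
Then the critical numbers are covered by intervals of total length $C\delta\log(T/\delta)$.
\end{lemma}

\begin{proof}
Fix a pair $(f_1^*,f_2^*)$. Put $\kappa=\delta/T$, $h=\delta^2/T^3$ and $I_k=[kh,(k+1)h]$, and consider $0\le k\le T/h$. Call $k$ exceptional if $k=0$ or if the slope of $f_1^*+f_2^*$ varies by more than $\kappa$ on $I_{k-1}\cup I_k\cup I_{k+1}$. There are at most $CT/\kappa$ such $k$. Each contributes an interval of length at most $CTh$, so together they contribute at most $C\delta$.

Let $\tau\in I_k$ with $k$ not exceptional. The subgradient $p_i$ lies between the difference quotients of $f_i$ over $I_{k-1}$ and $I_{k+1}$. Hence it is within $\kappa+2\vartheta/h\le2\kappa$ of every slope of $f_i^*$ on $I_k$. If $\tau|p_1-p_2|\le\delta$, the slope of $f_1^*-f_2^*$ on $I_k$ has absolute value at most $5\delta/(kh)$. So $k$ contributes an interval of length at most $C\delta/k$. Now sum over $k$.
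\end{proof}

By \cite[Lemma 5.5 and Theorem 5.14]{LV}, an isotropic log-concave density on $\R$ is bounded by $1$, and an isotropic log-concave density $f$ on $\R^n$ satisfies $f(x)\ge e^{-Cn}\sup f$ for $|x|\le\frac19$. This allows us to insert a Gaussian summand.

\begin{lemma}\label{LemTV}
If $X$ is isotropic and log-concave in $\R^n$ and $G$ is an independent standard Gaussian vector, the total variation distance between $X$ and $X+\tau G$ is at most $Cn^{3/2}\tau$.
\end{lemma}

\begin{proof}
Let $s=9|v|<1$. By log-concavity, both $f(x-v)$ and $f(x)$ are at least $e^{-Cns}f(x/(1-s))$, whose integral is $e^{-Cns}(1-s)^n$. So the distance between $X$ and $X+v$ is at most $Cn|v|$. Average over $v=\tau G$.
\end{proof}

We end with three elementary facts. The slack of a constraint $\ip ax\le b$ at $x$ is $b-\ip ax$. Suppose that $S=\{x:\ip{a_j}x\le b_j\ \forall j\}\subseteq rB_2^d$, $r\ge1$, and that all slacks at $p$ are at least $\rho$. If $0<\kappa<1$ and all $a_j,b_j$ are changed by at most $\kappa\rho/(5r)$, the new polytope $S'$ satisfies
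\begin{equation}\label{Sandwich}
p+(1-\kappa)(S-p)\subseteq S'\subseteq p+(1+\kappa)(S-p).
\end{equation}
Indeed, on $3rB_2^d$ the slacks change by less than $\kappa\rho$. So $S'$ contains the inner set and misses the boundary of the outer one.

Next, a sufficiently small change of the $b_j$ that makes $S$ simple does not decrease $\diam S$ (cf.\ \cite{KW}). Every feasible basis of the new system is feasible for the old one, and the resulting map on vertices is onto and sends edges to edges or points.

Finally, let $g$ be a real Gaussian variable with standard deviation $\varsigma$. For $Q\ge2$ and $0<\kappa\le\varsigma/Q$,
\begin{equation}\label{Hazard}
\Pro(0\le g\le\kappa)\le\frac{CQ\kappa}{\varsigma}\,\Pro(0\le g\le\varsigma/Q)+e^{-Q^2}.
\end{equation}
If $|\E g|\le2Q\varsigma$, the density varies by a bounded factor on $[0,\varsigma/Q]$. Otherwise the last term suffices.

\section{Random Perturbations of Well-Rounded Polytopes}\label{Random}

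Let $Q\ge N$ be an integer and let $A$ be an $n$-dimensional affine subspace of $\R^m$, where $1\le n\le m\le Q$. Let
$$
Z_j=Y_j+Q^{-2}G_j,\qquad 1\le j\le N,
$$
where $Y_j\in B_2^m$ are fixed and $G_j$ are independent standard Gaussian vectors. Fix $J\subseteq\{\pm1,\dots,\pm N\}$ and numbers $b_j\in(0,Q]$, $j\in J$, at most $n$ of which are smaller than $1/Q$. For $z=(z_1,\dots,z_N)$ put
$$
a_{\pm j}=\pm z_j,\qquad s_j(x)=b_j-\ip{a_j}x,\qquad P(z)=\{x\in A:s_j(x)\ge0\ \forall j\in J\}.
$$
We call $P=P(z)$ \emph{well-rounded} if it lies in the interior of $QB_2^m$ and has a point at which all slacks exceed $1/Q$. Both theorems will follow from this result:

\begin{proposition}\label{PropCore}
There are absolute constants $C,Q_0$ such that for $Q\ge Q_0$, with probability at least $1-Q^{-n}$, every well-rounded $P(z)$ with $\max_j|z_j-Z_j|<Q^{-C}$ satisfies $\diam P(z)\le Q^C$.
\end{proposition}

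As $P$ has at most $(2N)^n$ vertices, we may assume that $n$ exceeds a large absolute constant. We use parameters
$$
Q\ll\eta^{-1}\ll M\ll\delta_0^{-1}\ll\delta^{-1}\ll\gamma^{-1}\ll\eps^{-1}\ll L\ll\zeta^{-1}\ll\xi^{-1},
$$
each a sufficiently large absolute integer power of the preceding one. The constant $Q_0$ is chosen last, so all their logarithms are at most $Q$.

We call $z$ \emph{admissible} if $\max_j|z_j-Z_j|<\xi$, $P(z)$ is well-rounded, and at most $n$ slacks vanish at each point of $P(z)$. It is enough to treat admissible $z$. Indeed, the last property is achieved by multiplying the $z_j$ by generic numbers close to $1$, which amounts to a small change of the $b_j$. For a vertex $v$, let $B(v)$ be the set of the $n$ indices with $s_j(v)=0$. For $|B|=n$, let $\det B$ be the absolute determinant of the projections of the $a_j$, $j\in B$, onto the direction space of $A$. We write $\det v=\det B(v)$.

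\begin{lemma}\label{LemGeneric}
With probability at least $1-Q^{-2n}$ we have $\max_j|Z_j|\le2$, and for every admissible $z$:
\begin{itemize}
\item[a)] at each point of $P$ at most $1.1n$ slacks are at most $\eta$, and their indices include no pair $\pm j$;
\item[b)] if $S\subseteq J$ contains no pair $\pm j$ and $|S|\le0.9n$, the projections of the $a_j$, $j\in S$, onto the direction space of $A$ form a matrix with smallest singular value at least $\eta$.
\end{itemize}
Property b) also holds for $z=Z$.
\end{lemma}

\begin{proof}
The norm bound fails with probability at most $e^{-Q^3}$. Opposite slacks add up to more than $2/Q$, which excludes pairs in a). If more than $1.1n$ slacks at $x\in P$ are at most $\eta$, one of them has $b_j\ge1/Q$, so $|x|\ge1/(4Q)$. At the nearest point of an $\eta$-net of $A\cap QB_2^m$, the same slacks computed with $Z$ have absolute value at most $4\eta$. The probability of this is at most $(3Q/\eta)^n(CNQ^3\eta)^{1.1n}$.

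Similarly, by an $\eta$-net of the unit sphere of $\R^S$, the probability that some matrix in b), computed with $Z$, has a singular value below $2\eta$ is at most $(CN/\eta)^{0.9n}(CQ^3\eta)^n$.
\end{proof}

We now describe one trial. Let $v$ be a vertex and let $R\subseteq B(v)$ with $n/11\le|R|\le n/5$. Put
$$
A_R=\{x\in A:s_i(x)=0\ \forall i\in R\},\qquad F_R=P\cap A_R,\qquad I=J\setminus(R\cup-R).
$$
Let $\pi$ be the orthogonal projection onto the direction space $W$ of $A_R$, and $d=\dim W$. By b), for each $i\in R$ there is a vector $u_i$ parallel to $A$, with $|u_i|\le1/\eta$, along which $s_i$ increases at unit speed while the other slacks in $R$ stay constant. We take the shortest one. Fix $i\in R$. The \emph{slice at height} $s\in[0,\eps]$ is $P\cap(A_R+su_i)$; it is defined by the constraints in $I$ alone.

For $j\in I$ let $\beta_j=s_j(v)$ and $g_j=-\ip{a_j}{u_i}$. Given $\lambda^0\in\R_+^I$ supported on $B(v)\setminus R$, put
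$$
c=\sum_j\lambda^0_j\pi a_j,\qquad \Lambda=\Big\{\lambda\in\R_+^I:\sum_j\lambda_j\pi a_j=c\Big\}.
$$
For $\lambda,\lambda'\in\Lambda$ and $x\in A_R+su_i$ we have
\begin{equation}\label{Duality}
\sum_j(\lambda_j-\lambda'_j)s_j(x)=\ip{\lambda-\lambda'}{\beta+sg}.
\end{equation}

A \emph{basis} is a set $D\subseteq I$ such that $(\pi a_j)_{j\in D}$ is a basis of $W$. It is \emph{feasible} at height $s$ if its slacks vanish at a point of the slice. In that case $D\cup R\setminus\{i\}$ defines an edge of $P$. It is \emph{optimal} at height $s$ if, in addition, it supports some $\lambda\in\Lambda$ with $\|\lambda\|_1\le2M$. By \eqref{Duality}, this $\lambda$ minimizes $\ip\cdot{\beta+sg}$ on $\Lambda$. We call $D$ \emph{thick} if $\lambda_j\ge\gamma$ for all $j\in D$.

A \emph{pivot} is a passage from $D$ to $D'=D\cup\{j\}\setminus\{l\}$, where both are optimal at the same height, with vectors $\lambda$ and $\lambda'$. Its \emph{rate} is $|ds_l/ds_i|$ along the edge of $D'$. By \eqref{Duality} and Cramer's rule,
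\begin{equation}\label{Rate}
\mathrm{rate}=\frac{|\ip{\lambda-\lambda'}g|}{\lambda_l}=\frac{\det(D'\cup\{l\}\cup R\setminus\{i\})}{\det(D'\cup R)}.
\end{equation}

The next lemma deals with the slice at height $\eps$. Its second step adapts the analysis of random shadow paths in \cite{KS,DH,BH,BBHK}. We call a random vector $g\in\R^I$ \emph{fresh} if $g_{-j}=-g_j$ whenever $\pm j\in I$, and its coordinates are otherwise independent Gaussian variables, with arbitrary means and with standard deviations in $[Q^{-2}/4,MQ^{-2}]$.

\begin{lemma}\label{LemSlice}
Let $\bar a_j\in2B_2^d$, $\bar a_{-j}=-\bar a_j$, and $S(h)=\{x:\ip{\bar a_j}x\le\bar b_j+h_j\ \forall j\in I\}$. Assume that $S(0)\subseteq MB_2^d$ has a point with all slacks at least $1/(4M)$. Let $|c|\le2M$, let $g$ be fresh, and let $\Xi$ be independent of $g$ with density proportional to $e^{-|x|}$. Outside an event of probability $\delta_0/2$, either $\|g\|_\infty>M$ or the following holds.

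Change $c$ and the normals and right-hand sides of $S(\eps g)$ arbitrarily by at most $\zeta$. Let $D$ be a feasible basis of the new system in which the new $c$ has all coefficients at least $\gamma$. Then a sequence of at most $L$ feasible bases of the new system, consecutive ones differing in one element, leads from $D$ to the basis at which $\Xi$ is maximized on $S(\eps g)$.
\end{lemma}

\begin{proof}
We may assume $\|\E g\|_\infty\le2M$, since otherwise $\Pro(\|g\|_\infty\le M)\le\eps$. We will discard events of total probability $M^{O(1)}\eps$, the first being $|\Xi|>M$.

\emph{Step 1: stability of one optimum.} Fix $0<r\le\eps$ and a vector $e$ with $|e|\le2M$. Let $\varphi(h)=\max_{S(h)}\ip e\cdot$, where $h_{-j}=-h_j$ and we keep one coordinate for each pair. On $\|h\|_\infty\le2\eps M$ this function is concave and, by \eqref{Sandwich}, $M^{O(1)}$-Lipschitz. With $e_l$ the coordinate vectors, put
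$$
\Psi=\sum_l\big(2\varphi(\eps g)-\varphi(\eps g+r^3e_l)-\varphi(\eps g-r^3e_l)\big).
$$
Integrating each term in its own coordinate gives $\E\Psi1_{\{\|g\|_\infty\le M\}}\le M^{O(1)}r^6/\eps$. Call $e$ \emph{$r$-stable} if $\Psi\le r^4/100$. On $\|g\|_\infty\le M$, this fails with probability at most $M^{O(1)}r$.

Suppose that $e$ is $r$-stable, and let $\ell$ be an affine function supporting $\varphi$ at $\eps g$. Then $0\le\ell-\varphi\le r^4/100$ on the $\ell_1$-ball of radius $r^3$ about $\eps g$. Call a linear program \emph{nearby} if its data are within $r^5$ of those of $(S(\eps g),e)$. By \eqref{Sandwich}, its value, as a function of the shift $h$, is within $r^4/50$ of $\ell$ on this ball. On the ball of half the radius, every supergradient of the value is thus within $r/12$ of $\nabla\ell$ in each coordinate.

An optimal dual solution $\lambda$ gives the supergradient $(\lambda_j-\lambda_{-j})_j$. Suppose that one nearby program has an optimal basis $D$ with all coefficients at least $r$. Then the optimal dual solutions of all nearby programs, and of their small shifts, are positive on $D$. So the constraints in $D$ are tight at all the corresponding optima. Since the shifts are free, the normals in $D$ are independent. Thus \emph{$D$ is a feasible basis and defines the optimum in every nearby program}.

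\emph{Step 2: a path in $S(\eps g)$.} Let $c_\theta=(1-\theta)c+\theta\,\Xi$ for $\eps^6\le\theta\le1$. Almost surely $S(\eps g)$ is simple or empty, and the vertices maximizing some $c_\theta$ form a path. Let $k$ be their number. A basis $D$ is on the path if it is feasible and its cone contains some $c_\theta$. These two events are independent.

For $\kappa\le\eps^8$, call a basis on the path \emph{defective} if some slack outside it is below $\kappa$, or if no $c_\theta$ has all coefficients at least $\kappa$ in it. Conditioning on the $g_j$, $j\in D$, and applying \eqref{Hazard} to each other slack gives
$$
\Pro(D\text{ feasible, some other slack}<\kappa)\le M\kappa\eps^{-1}\Pro(D\text{ feasible})+2Ne^{-Q^2}.
$$
Translating $\Xi$ by $\kappa\eps^{-6}\sum_{j\in D}\bar a_j$ raises all coefficients of every $c_\theta$ by at least $\kappa$, and multiplies the density by at least $1-2n\kappa\eps^{-6}$. Summing over the at most $(2N)^n$ bases, we get
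\begin{equation}\label{Defect}
\E\,\#\{\text{defective bases}\}\le\kappa\eps^{-7}\E k+\eps.
\end{equation}

Let $x,x'$ be consecutive non-defective vertices. For some $\theta$ at which $x$ is optimal we have $\ip{c_\theta}{x-x'}\ge\kappa^2$, while this quantity vanishes at their common breakpoint. Let $\Upsilon$ be $|\Xi-c|$ times the Euclidean diameter of $S(\eps g)$, so that $\E\Upsilon\le M^{O(1)}$. Then $x$ is optimal on an interval of length at least $\kappa^2/\Upsilon$. Therefore
$$
k\le3\,\#\{\text{defective bases}\}+1+\Upsilon/\kappa^2.
$$
With $\kappa=\eps^8$, \eqref{Defect} gives $\E k\le\eps^{-17}$. Now take $\kappa=\eps^{25}$. Outside an event of probability $M^{O(1)}\eps$, no basis is defective and $\Upsilon\le1/\eps$. Each vertex of the path is then optimal at one of $L$ equally spaced values of $\theta$.

\emph{Step 3.} Put $r=L^{-2}$. At each of these $L$ values, $c_\theta$ is $r$-stable except with probability $M^{O(1)}r$. By the translation used above, its coefficients in its optimal basis are at least $r$ except with probability $2nr\eps^{-6}$. Discard these events. By Step 1, every basis on the path is feasible for the new system, since $\zeta\le r^5$.

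We may also assume that $c$ is $\eps$-stable. As $|c_{\eps^6}-c|\le\eps^5$ and $\gamma\ge\eps$, Step 1 shows that $D$ is the first basis on the path.
\end{proof}

We can now show that most trials succeed, whatever the adversary does.

\begin{lemma}\label{LemTrials}
With probability at least $1-Q^{-n}$, the conclusions of Lemma \ref{LemGeneric} hold, and so does the following for every admissible $z$. Let $n/11\le|R|\le n/5$, and assume that $F_R$ has a point with $s_j\ge1/(2M)$ for all $j\notin R$. Then there are vertices $v_i$ of $P$, $i\in R$, with this property. Let $v$ be a vertex of $F_R$. For all $\lambda^0\in[\gamma,M]^{B(v)\setminus R}$ with $\|\lambda^0\|_1\le M$, outside a set of Lebesgue measure $M^{-3n}$, at least $99\%$ of the indices $i\in R$ satisfy:
\begin{itemize}
\item[(G1)] every pivot from a thick basis at a height in $(0,\eps]$ has rate at least $\delta$;
\item[(G2)] if a thick basis is optimal at height $\eps$, both ends of its edge are within distance $L^2$ of $v_i$.
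\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the fresh vectors.} Fix $R\subseteq B=B(v)$. Condition on the $Z_{|i|}$, $i\in R$, and assume that they satisfy the bounds of Lemma \ref{LemGeneric}. Write $\hat a_j$ for the normals computed from $Z$. The linear map
\begin{equation}\label{Undo}
\mathcal Tx=x+\sum_{i\in R}\ip{a_i-\hat a_i}x\,u_i
\end{equation}
preserves $A$, is within $n\xi/\eta$ of the identity, and satisfies $\mathcal T^*a_i=\hat a_i$ for $i\in R$. Replacing $P$ by $\mathcal T^{-1}P$ changes neither the graph nor $\beta$, $\Lambda$ and the rates. So we may assume that $a_i=\hat a_i$ for $i\in R$, that $|z_j-Z_j|\le M\xi$, and that $P\subseteq2QB_2^m$. Now $A_R$ and the $u_i$ do not depend on $z$.

Let $V$ be the linear span of $A_R$. We call the projections onto $V$ of the $a_j$, $j\in I$, the \emph{core} of $z$. Let $\mathcal F$ be generated by the $Z_{|i|}$, $i\in R$, and the core of $Z$. Put $g^i_j=-\ip{\hat a_j}{u_i}$. On the event of Lemma \ref{LemGeneric} we have $\|g^i\|_\infty\le M$, and the vector $g$ of trial $i$ satisfies $\|g-g^i\|_\infty\le\zeta$.

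Choose $i_*\in R$ with $b_{i_*}$ maximal. For $i\ne i_*$, the vector $a_i-(b_i/b_{i_*})a_{i_*}$ has norm at most $4$ and scalar product $-1$ with $u_i$. It is orthogonal to $V$ and to $u_k$ for $k\ne i,i_*$. Hence, if the $g^i$, $i\ne i_*$, are exposed one at a time, each is fresh given $\mathcal F$ and the previous ones.

\emph{Step 2: types.} Let $H(s)$ be the union of the supports of all $\lambda\in\Lambda$ such that $\|\lambda\|_1\le2M$, all non-zero coordinates are at least $\gamma$, and $\ip\lambda\beta\le M^3s$. These sets increase with $s$, contain $B\setminus R$, and do not depend on $i$. For $h\in H(s)$ and $s\le\eps$ we have
\begin{equation}\label{BetaH}
\beta_h\le M^3s/\gamma\le\eta.
\end{equation}
By Lemma \ref{LemGeneric}, the $H(s)$ are initial segments of a list of at most $1.1n$ indices, which starts with $B\setminus R$ and has no opposite pair. Averaging gives a point $\lambda^*\in\Lambda$ with support $H=H(s)$ such that
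\begin{equation}\label{Slater}
\|\lambda^*\|_1\le2M,\qquad\lambda^*_h\ge\gamma^2\quad(h\in H).
\end{equation}

Fix a list. For an initial segment $H\supseteq B\setminus R$ and $j\in I\setminus H$, let $\Pi$ be the orthogonal projection of $\R^H$ onto $\{w:\sum_hw_h\pi a_h=0\}$. Let $\alpha\in\R^H$ be the shortest vector with $\sum_h\alpha_h\pi a_h=\pi a_j$. Consider the arrays
$$
(1,\Pi),\qquad(1,\alpha),\qquad\beta_H,\qquad(\beta_j,\beta_H,\alpha\otimes\beta_H).
$$
After multiplication by $\det(\sum_{h\in H}\pi a_h\otimes\pi a_h)\cdot\det(\pi a_h)_{h\in B\setminus R}^2$, which is positive, their entries are polynomials of degree $O(n)$ in the core. The \emph{type} of a core is the pattern of signs of the polynomials $p-qp'$, where $p,p'$ are entries of the same array and $q\in\zeta\mathbb Z\cap[-1,1]$. The type determines each array, divided by its supremum norm, up to $\zeta$.

There are $Q^{O(1)}/\zeta$ polynomials. By Lemma \ref{LemCells}, the expected number of types of cores within distance $M^2\xi$ of the core of $Z$ is at most $Q^3$. This set of types is $\mathcal F$-measurable.

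\emph{Step 3: a slow pivot.} Suppose that (G1) fails for a pivot from $\lambda$ to $\lambda'$ at height $s$, with $l$ leaving and $j$ entering. Comparison with $\lambda^0$ gives $\ip\lambda\beta\le s\ip{\lambda^0-\lambda}g\le M^3s$. So $\lambda$ is supported on $H=H(s)$. Both $l$ and $j$ are tight at the optimum of the slice, so $-l\notin H\cup\{j\}$.

Assume that $j\notin H$. If $j\in H$, the argument is the same with all terms involving $t$ or $\nu$ omitted. Put
$$
\nu=\max\{1,\|\alpha\|_\infty\},\quad\rho=(-\alpha,1)/\nu\in\R^{H\cup\{j\}},\quad\omega=(\beta_H,\beta_j/\nu),\quad\tau_0=\|\omega\|_\infty/s,
$$
and
$$
\mathcal K=\{(\mu,t):\mu=\lambda^0+\Pi w+t\rho\ge0,\ |w|\le3M,\ 0\le t\le3M\}.
$$
Every such $\mu$ lies in $\Lambda$, and $\ip\mu\beta=\ip\omega{(\mu_H,t)}$. Since $\Pi\alpha=0$, both $(\lambda,0)$ and $(\lambda',t')$ belong to $\mathcal K$, where $t'=\nu\lambda'_j>0$.

We claim that $\tau_0\le T:=\gamma^{-5}$. Let $\theta=\min\{1,t'/\gamma^2\}$. By \eqref{Slater}, the point $(1-\theta)(\lambda'-t'\rho)+\theta\lambda^*$ lies in $\Lambda$ and is supported on $H$. Its coordinates in $H$ differ from those of $\lambda'$ by at most $5Mt'/\gamma^2$. Optimality of $\lambda'$ and \eqref{BetaH} now give $\beta_j/(\nu s)\le M^{O(1)}\gamma^{-3}$, and the claim follows.

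For $(\mu,t)\in\mathcal K$ define the affine function
$$
\ell_\mu(\tau)=\tau\,\frac{\ip\omega{(\mu_H,t)}}{\|\omega\|_\infty}+\sum_{h\ne l}\mu_hg_h-3M\mu_l.
$$
With $u=g_l+3M\in[M,5M]$, both $\lambda$ and $\lambda'$ minimize $\ell_\mu(\tau_0)+u\mu_l$ over $\mathcal K$. Put
$$
\phi=\min_{\mathcal K}(\ell_\mu+5M\mu_l),\qquad f=\max_{\mathcal K}\frac{\phi-\ell_\mu}{\max\{\mu_l,\gamma\}},\qquad f_1=f-\frac\phi\gamma,\qquad f_2=-\frac\phi\gamma.
$$
As $\phi$ is concave, $f_1$ and $f_2$ are convex. They are $T$-Lipschitz and do not depend on $g_l$.

Since $\lambda'_l=0$, the minimum defining $\phi(\tau_0)$ is attained at $\lambda'$. Since $\lambda_l\ge\gamma$, the maximum defining $f(\tau_0)$ is attained at $\lambda$ and equals $u$. These two points provide subgradients $p_1,p_2$ of $f_1,f_2$ at $\tau_0$ with
$$
\tau_0|p_1-p_2|=\frac{|\ip{\lambda'-\lambda}\beta|}{s\lambda_l}=\frac{|\ip{\lambda'-\lambda}g|}{\lambda_l}<\delta.
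$$

\emph{Step 4: the probability of a slow pivot.} Fix the type, $\lambda^0$, $H$, $j$, $l$, and the coordinates $g^i_h\in[-M,M]$ with $h\ne\pm l$. Consider all pairs $(f_1,f_2)$ arising from cores of this type that satisfy \eqref{Slater}, and from vectors $g$ within $\zeta$ of $g^i$.

For two such cores, $\Pi$, $\rho$ and $\omega/\|\omega\|_\infty$ differ by at most $\zeta$ in each entry. Use the parameters $(w,t)$ of a point of one set $\mathcal K$ with the other core. The resulting $\mu$ has coordinates at least $-M^2\zeta$. Mixing it with the point $(\lambda^*,0)$ of that core, with weight $M^2\zeta/\gamma^2$, gives a point of the other set $\mathcal K$. So the two sets are within Hausdorff distance $\zeta\gamma^{-O(1)}$. Consequently the two pairs $(f_1,f_2)$ are within $\zeta\gamma^{-O(1)}$ on $[-1,T+2]$.

By Step 3 and Lemma \ref{LemSard}, failure of (G1) confines $g^i_l$ to a set of measure $C\delta\log(T/\delta)$. Sum over the at most $(2N)^3$ choices of $H,j,l$. For a given type and $\lambda^0$, failure of (G1) for any $z$ forces $g^i$ into a set whose conditional probability is at most $\delta_0/2$.

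\emph{Step 5: conclusion.} For each $R$ and $i$ take an independent vector $\Xi$ in $W$ as in Lemma \ref{LemSlice}. We apply that lemma to the slices and the vector $c$ computed from $Z$, with origin at the shortest vector of $A_R$. Its hypotheses are $\mathcal F$-measurable. By \eqref{Sandwich}, they hold if some admissible $z$ satisfies our assumption on $F_R$.

Let $v_i$ be an end of the edge of $P$ defined by the basis maximizing $\Xi$, or any vertex if there is no such edge. Consecutive bases in Lemma \ref{LemSlice} define edges of a common two-dimensional face of $P$, which has at most $2N$ edges. So the conclusion of that lemma implies (G2).

Thus, for a given type and $\lambda^0$, each $i\ne i_*$ is exceptional with conditional probability at most $\delta_0$. More than $|R|/200$ of them are exceptional with probability at most $2^n\delta_0^{n/2200}$. There are $Q^{O(n)}$ choices of $B$, $R$ and the list. The measure of the set of $\lambda^0$ with too many exceptional indices, summed over these choices and over the attainable types, therefore has expectation at most
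$$
Q^{O(n)}M^n\delta_0^{n/2200}\le M^{-4n}.
$$
Markov's inequality completes the proof.
\end{proof}

From here until the end of the proof of Proposition \ref{PropCore}, we work on the event of Lemma \ref{LemTrials} and fix an admissible $z$. Let $x^*$ be a point of $P$ of maximal norm, and put $e=x^*/|x^*|$ and $\gap(x)=\ip e{x^*-x}$. Then
\begin{equation}\label{Gap}
|x-x^*|^2\le2Q\gap(x)\qquad(x\in P).
\end{equation}
Call a vertex $v$ \emph{large} if $\det v\ge M^{-n}$. Call a face $F_R$ \emph{fat} if $|R|=\lfloor n/5\rfloor$ and it has a point with $s_j\ge\eta^{11}$ for all $j\notin R$.

\begin{lemma}\label{LemFat}
Let $v$ be a vertex and $S\subseteq B(v)$ with $|S|=\lceil n/2\rceil$. There are a fat face $F_R$ with $R\subseteq S$ and a large vertex $v'$ of $F_R$. If $\gap(v)\ge\eta^3$, they can be chosen so that $\gap(v')\le\gap(v)-\eta^7/4$.
\end{lemma}

\begin{proof}
Since $P$ is well-rounded, there is $q\in P$ with $\gap(q)\le\eta^3/2$ and all slacks at least $\eta^4$. Let $S'=\{j\notin S:s_j(v)\le\eta\}$, so that $|S'|\le0.6n$. Choose $S_1\subseteq S$ with $|S_1|=\lceil n/4\rceil$. Inside the span of the normals in $S'\cup S_1$, projected onto the direction space of $A$, let $E$ be the subspace orthogonal to $e$, to $\sum_{j\in S}a_j$, and to the $a_j$, $j\in S'$. Then $\dim E\ge n/4-2$.

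On the set $\{u\in E:s_j(q+u)\ge0\ \forall j\in S\}$ the sum $\sum_{j\in S}s_j(q+u)$ is constant. By Lemma \ref{LemGeneric} b), this set is a polytope on which $|u|\le\eta^{-2}$. At one of its vertices $u$, the slacks $s_j(q+u)$ vanish on some $R\subseteq S$ with $|R|=\lfloor n/5\rfloor$. The point $v+\eta^4(q+u-v)$ lies in $F_R$, and its slacks outside $S$ are at least $\eta^8$. By b) again, a displacement of length at most $\eta^9/3$ raises the slacks in $S\setminus R$ by $\eta^{11}$ and keeps those in $R$ equal to zero. The resulting point $p$ shows that $F_R$ is fat, and
$$
\gap(p)\le(1-\eta^4)\gap(v)+\eta^7/2+\eta^9.
$$

Let $c\in W$ with $|c-\pi e|\le\eta^9$, and let $x$ be a vertex maximizing $c$ on $F_R$. Then $\gap(x)\le\gap(p)+\eta^8$. Moreover $c=\sum_{j\in B(x)\setminus R}\lambda_j\pi a_j$ with $0\le\lambda_j\le\eta^{-12}$, because $\sum_j\lambda_js_j(p)=\ip c{x-p}\le4Q$. So at most $(2N)^n$ parallelepipeds of this form cover a ball of radius $\eta^9$ in $W$. Comparing volumes and applying b) to $R$, we find such an $x$ with $\det x\ge\eta^{23n}\ge M^{-n}$.
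\end{proof}

The adversary can make $\det v$ arbitrarily small. We therefore measure it against the constraints met so far. For $H\subseteq J$ let
$$
\Gamma(H)=\max\{\det B:B\subseteq H,\ |B|=n\}.
$$

\begin{lemma}\label{LemGrowth}
Let $v,v'$ be vertices of a fat face $F_R$, with $v'$ large. Then either $\dist(v,v')\le L^3$, or there is a vertex $v''$ with $\dist(v,v'')\le L$ and $\det v''\ge M^{2n}\det v$. In the second case, for every $H\supseteq B(v)$ there is $H'\supseteq H\cup B(v'')$ such that
\begin{equation}\label{Deficit}
\frac{\Gamma(H')}{\det v''}\le2^L\,\frac{\Gamma(H)}{\det v}.
\end{equation}
If $v$ is also large, the first alternative holds.
\end{lemma}

\begin{proof}
The last sentence follows from the rest, since all determinants are at most $3^n$. Let $p$ be the point in the definition of a fat face. Put $w_j=s_j(p)$ for $j\notin R$ and $w_j=1/M$ for $j\in R$. Let $\mu(B)=\det B/\prod_{j\in B}w_j$, and for a set $U$ of vertices let $\mu(U)=\sum_{x\in U}\mu(B(x))$.

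We perform $\lfloor n/10\rfloor$ rounds. Before round $k$ we have a set $R_k\subseteq R$ of $|R|-k$ elements, and two sets $U_k,U'_k$ of vertices of $F_{R_k}$. Initially $R_0=R$, $U_0=\{v\}$ and $U_0'=\{v'\}$. Let $u_i$ be the vectors associated with $R$, and put $p_k=p+M^{-1}\sum_{i\in R\setminus R_k}u_i$. Then
\begin{equation}\label{Weights}
|s_j(p_k+su_i)-w_j|\le\frac{w_j}{4n}\qquad(j\notin R_k,\ i\in R_k,\ 0\le s\le\eps).
\end{equation}
In particular Lemma \ref{LemTrials} applies to $R_k$, and all slices are non-empty.

For $B\supseteq R_k$ let $\Sigma(B)=\conv(\{0\}\cup\{\pi a_j/w_j:j\in B\setminus R_k\})$. Its volume is $\mu(B)$ times a factor that does not depend on $B$. The simplices of different vertices of $F_{R_k}$ have disjoint interiors. In each of them, at most $1\%$ of the points $c$ have a coefficient $\lambda_j^0<\gamma$, and at most $1\%$ are exceptional in Lemma \ref{LemTrials}. By averaging, we can choose one $i\in R_k$ that works for both $U=U_k$ and $U=U_k'$ in this sense: for at least $90\%$ of the points $c\in\bigcup_{x\in U}\Sigma(B(x))$, the initial basis is thick and (G1), (G2) hold. We consider only such $c$, omitting the null set of those in the span of fewer than $d$ vectors $\pi a_j$. Put $R_{k+1}=R_k\setminus\{i\}$.

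The maximizer of $c$ on each slice is unique. As $s$ increases from $0$, it starts at a vertex in $U$ and moves along edges of $F_{R_{k+1}}$, making a pivot at each vertex. By \eqref{Duality} and \eqref{Weights}, all its coefficient vectors satisfy
\begin{equation}\label{Mass}
\sum_j\lambda_jw_j\le1+\frac1n,\qquad\|\lambda\|_1\le2M.
\end{equation}
We follow the maximizer until it reaches height $\eps$ with a thick basis, or pivots to a basis that is not thick. The optimal value is concave in $s$. By \eqref{Rate} and (G1), each pivot therefore decreases $\ip\lambda g\in[-M^2,M^2]$ by at least $\gamma\delta$. So there are at most $\gamma^{-2}$ pivots.

If some $c$ from $U_k$ and some $c$ from $U'_k$ reach height $\eps$, then (G2) joins both paths to $v_i$, and $\dist(v,v')\le L^3$. Assume that this never happens. Define $U_{k+1}$ and $U'_{k+1}$ by adding the vertices at which the respective paths stop with a pivot. For at least one of the two sets, call it $U$, all paths stop in this way. Let $U^+$ be its successor.

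Suppose that $c$ stops at a vertex $x$, with new basis $D'$. By \eqref{Mass}, $c$ lies in the part of $(1+\frac1n)\Sigma(D'\cup R_k)$ where some coefficient is below $\gamma$. This part has at most $3n^2M\gamma$ times the volume of $\Sigma(D'\cup R_k)$. By \eqref{Rate} and (G1),
$$
\mu(B(x))\ge\delta M^{-2}\mu(D'\cup R_k).
$$
Each $x$ corresponds to at most $n$ bases $D'$. Hence $0.9\,\mu(U)\le3n^3M^3\gamma\delta^{-1}\mu(U^+)$, and so
$$
\mu(U^+)\ge\gamma^{-1/2}\mu(U).
$$

Always $\mu(U'_k)\le M^{2n}$, while $\mu(U_0')\ge M^{-2n}$. So $U'_k$ grows by this factor in at most $n/100$ rounds, and $U_k$ does in at least $n/20$ rounds. The final set $U_k$ thus contains a vertex $v''$, at distance at most $n\gamma^{-2}$ from $v$, with
$$
\det v''\ge(2N)^{-n}M^{-2n}\gamma^{-n/40}\det v\ge M^{2n}\det v.
$$

It remains to prove \eqref{Deficit}. The set $B(v'')$ arises from $B(v)$ by at most $2n\gamma^{-2}$ exchanges. They are of two kinds: pivots from $D\cup R_k$ to $D'\cup R_k$ with $D$ thick, and final exchanges from $D'\cup R_k$ to $B(x)$. We add every entering index to $H$. It is enough to show that each exchange multiplies $\Gamma(H)/\det B$ by at most $\gamma^{-2}$.

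In a final exchange the entering index is already in $H$, and the determinant is multiplied by at least $\delta$. In a pivot, write $a_j=\sum_{h\in D\cup R_k}\alpha_ha_h$ on the direction space of $A$. For $h\in D$ we have $\lambda'_j\alpha_h=\lambda_h-\lambda'_h$. Hence
$$
\alpha_l\ge\gamma/\lambda'_j,\qquad\max\{1,|\alpha_h|\}\le2M/\lambda'_j\quad(h\in D).
$$
Lemma \ref{LemGeneric} b) bounds the coefficients in $R_k$ in terms of these, so $\alpha_l\ge\gamma^2\max\{1,\|\alpha\|_1\}$. The determinant is multiplied by $\alpha_l$. By multilinearity, $\Gamma(H)$ is multiplied by at most $\max\{1,\|\alpha\|_1\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropCore}]
Start from any vertex $v$, with $H=B(v)$. Apply Lemmas \ref{LemFat} and \ref{LemGrowth}. As long as the second alternative occurs, replace $(v,H)$ by $(v'',H')$ and repeat. The number $\log_2(\Gamma(H)/\det v)$ is non-negative and initially zero. When $H$ grows, which happens at most $2N$ times, it increases by at most $L$. When $H$ does not grow, it decreases by at least $1$. So there are at most $2N(L+1)$ repetitions, and every vertex is within distance $L^4$ of a large one.

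From a large vertex, at most $8Q\eta^{-7}$ further applications of the two lemmas lead to a large vertex with $\gap\le\eta^3$. Let $x,x'$ be two such vertices. By \eqref{Gap}, all indices in $B(x)\cup B(x')$ have slack at most $\eta$ at $x^*$. By Lemma \ref{LemGeneric} a), $|B(x)\cap B(x')|\ge0.9n$. Lemma \ref{LemFat} then gives a fat face containing both, so $\dist(x,x')\le L^3$. Altogether $\diam P\le L^5$.
\end{proof}

The following reduction serves for both theorems. Let $q=\lceil C_0N/(\sigma t)\rceil$ with $C_0$ a large absolute constant, and put $Q=q^{10}$ and $Y_i=(x_i+\sigma X_i)/q$. Chebyshev's inequality and the bound on one-dimensional densities show that, with probability at least $1-t/2$:
\begin{itemize}
\item[(i)] $|Y_i|\le\frac12$ for all $i$;
\item[(ii)] each of $Y_1,\dots,Y_n$ is at distance at least $q^{-2}$ from the span of the others;
\item[(iii)] if $N>n$, each of $Y_1,\dots,Y_{n+1}$ is at distance at least $q^{-2}$ from the affine hull of the others.
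\end{itemize}
By Lemma \ref{LemTV}, replacing all $Y_i$ by $Z_i=Y_i+Q^{-2}G_i$ changes their joint law by at most $t/4$ in total variation. It therefore suffices to fix $Y$ satisfying (i)--(iii), and to show that with probability at least $1-C/Q$ the diameter is at most $Q^C$ for all $z$ with $\max_i|z_i-Z_i|\le Q^{-C}$. We may assume that $\max_i|Z_i-Y_i|\le1/Q$.

\begin{proof}[Proof of Theorem \ref{ThmHull}]
Translate so that the barycenter of $Y_1,\dots,Y_{n+1}$ is the origin. Then $|Y_i|\le1$, and by (iii) the convex hull of the $Y_i$ contains $2q^{-3}B_2^n$. So $\conv\{z_1,\dots,z_N\}$ contains $q^{-3}B_2^n$, and its polar is well-rounded. Apply Proposition \ref{PropCore} with $A=\R^n$, $J=\{1,\dots,N\}$ and $b_j=1$.
\end{proof}

\section{Arbitrary Perturbations of Random Polytopes}\label{Arbitrary}

For arbitrary $y$ the polar polytope is an intersection of slabs, some of which may be extremely thin. We move one wall of each thin slab outwards, and follow a short path in the enlarged polytope until it meets an original wall. Stopping a path at the first omitted constraint is a device from \cite{KK}.

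\begin{proof}[Proof of Theorem \ref{ThmWeights}]
Relabel so that $|y_1|\ge\dots\ge|y_N|$, and then make the reduction above. Put $b_i=|y_n|/|y_i|$. Up to a dilation, the polar of $\conv\{\pm y_iz_i\}$ is
$$
P=\{x\in\R^n:|\ip{z_i}x|\le b_i,\ 1\le i\le N\}.
$$
By (ii),
\begin{equation}\label{Box}
|x|\le q^3\max_{i\le n}|\ip{z_i}x|\qquad(x\in\R^n).
\end{equation}
As $b_i\le1$ for $i\le n$, the slabs with $b_i>Q$ are redundant, and we delete them. Let $\Theta=\{i:b_i\le q^{-4}\}\subseteq\{1,\dots,n-1\}$. For $S\subseteq\Theta$ define $P_S$ by
\begin{align*}
\ip{z_i}x&=b_i&&(i\in\Theta\setminus S),\\
-b_i\le\ip{z_i}x&\le1&&(i\in S),\\
|\ip{z_i}x|&\le b_i&&(i\notin\Theta).
\end{align*}
By \eqref{Box}, $P_S\subseteq q^3B_2^n$. Let $p_S$ be the point for which $\ip{z_i}{p_S}$ equals $b_i$ on $\Theta\setminus S$, equals $2q^{-4}$ on $S$, and vanishes for the remaining $i\le n$. Then $|p_S|\le2/q$. Since $b_i\ge1$ for $i>n$, every inequality defining $P_S$ has slack at least $q^{-4}$ at $p_S$. Thus $P_S$ is well-rounded. Its dimension is $n-|\Theta|+|S|\ge|S|+1$, and at most $|S|$ of its inequalities have right-hand side below $1/Q$.

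Condition on the $Z_i$ with $i\in\Theta\setminus S$, and let $A$ be the subspace defined by $\ip{Z_i}x=b_i$ for these $i$. As in \eqref{Undo}, a linear map close to the identity replaces these $z_i$ by $Z_i$. It multiplies $\max_i|z_i-Z_i|$ by at most $Q$. So Proposition \ref{PropCore} applies to $P_S$, with failure probability at most $Q^{-|S|-1}$. Since
$$
\sum_{S\subseteq\Theta}Q^{-|S|-1}\le\frac1Q\Big(1+\frac1Q\Big)^n\le\frac3Q,
$$
we may assume that $\diam P_S\le Q^C$ for all $S$ and all $z$ under consideration.

Let $v$ be a vertex of $P$, and put $S=\{i\in\Theta:\ip{z_i}v<b_i\}$. Then $v$ is a vertex of $P_S$. Suppose that $S\ne\emptyset$. Since $p_S\notin P$, some vertex of $P_S$ lies outside $P$. Follow a path of at most $Q^C$ edges of $P_S$ from $v$ to that vertex. Stop at the first point where $\ip{z_i}x=b_i$ for some $i\in S$. This point is a vertex of $P$, the part traversed is a path in the graph of $P$, and the set $S$ has become smaller.

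After fewer than $n$ such steps we reach $P_\emptyset$, which is a face of $P$ of diameter at most $Q^C$. Hence $\diam P\le2nQ^C$.
\end{proof}

\begin{rmk}
The weights may be random, with any law that is independent of the $X_i$ and has no zero coordinates. This includes the Gaussian, spherical, $\ell_p^N$-uniform and $p$-stable perturbations of \cite{AGP}. The proof does not allow $y$ to be chosen freely after the $X_i$ are seen, because the right-hand sides in Proposition \ref{PropCore} are fixed.
\end{rmk}

\begin{proof}[Proof of Corollaries \ref{CorGrid} and \ref{CorPorous}]
Add to each $\omega_i$ an independent vector uniformly distributed on $[-\frac1{2k},\frac1{2k}]^n$. The sum is uniform on a cube, so it is an isotropic log-concave vector times a number in $[\frac12,1]$. It is within $\sqrt n/k$ of $\omega_i$. Theorems \ref{ThmWeights} and \ref{ThmHull} now give Corollary \ref{CorGrid}.

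For Corollary \ref{CorPorous}, apply Theorem \ref{ThmHull} with $t=\frac12$, with $X_i$ uniform on $\sqrt{n+2}\,B_2^n$, and with $\sigma/\sqrt{n+2}$ in place of $\sigma$. Take for the $x_i'$ any outcome for which its conclusion holds.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGP} D. Alonso-Guti\'errez and J. Prochno, \emph{Mean width of random perturbations of random polytopes}, arXiv preprint, March 2013.

\bibitem{BBHK} E. Bach, A. E. Black, S. Huiberts and S. Kafer, \emph{Beyond smoothed analysis: analyzing the simplex method by the book}, arXiv:2510.21613.

\bibitem{BH} E. Bach and S. Huiberts, \emph{Optimal smoothed analysis of the simplex method}, arXiv:2504.04197.

\bibitem{BDEHN} N. Bonifas, M. Di Summa, F. Eisenbrand, N. H\"ahnle and M. Niemeier, \emph{On sub-determinants and the diameter of polyhedra}, Discrete Comput. Geom. \textbf{52} (2014), 102--115.

\bibitem{BDGHL} G. Bonnet, D. Dadush, U. Grupel, S. Huiberts and G. Livshyts, \emph{Asymptotic bounds on the combinatorial diameter of random polytopes}, arXiv:2112.13027.

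\bibitem{Bo} K. H. Borgwardt, \emph{The Simplex Method: A Probabilistic Analysis}, Springer, 1987.

\bibitem{DH} D. Dadush and N. H\"ahnle, \emph{On the shadow simplex method for curved polyhedra}, Discrete Comput. Geom. \textbf{56} (2016), 882--909.

\bibitem{KK} G. Kalai and D. J. Kleitman, \emph{A quasi-polynomial bound for the diameter of graphs of polyhedra}, Bull. Amer. Math. Soc. \textbf{26} (1992), 315--316.

\bibitem{KS} J. A. Kelner and D. A. Spielman, \emph{A randomized polynomial-time simplex algorithm for linear programming}, Proc. 38th ACM Symposium on Theory of Computing (2006), 51--60.

\bibitem{KW} V. Klee and D. W. Walkup, \emph{The $d$-step conjecture for polyhedra of dimension $d<6$}, Acta Math. \textbf{117} (1967), 53--78.

\bibitem{LGY} T. Liu, D. Ge and Y. Ye, \emph{A curved-path refinement of the Kalai--Kleitman diameter bound}, arXiv:2609.33434.

\bibitem{LV} L. Lov\'asz and S. Vempala, \emph{The geometry of logconcave functions and sampling algorithms}, Random Structures Algorithms \textbf{30} (2007), 307--358.

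\bibitem{NSS} H. Narayanan, R. Shah and N. Srivastava, \emph{A spectral approach to polytope diameter}, arXiv:2101.12198.

\bibitem{PR} R. Pollack and M.-F. Roy, \emph{On the number of cells defined by a set of polynomials}, C. R. Acad. Sci. Paris S\'er. I Math. \textbf{316} (1993), 573--577.

\bibitem{Sa} F. Santos, \emph{A counterexample to the Hirsch conjecture}, Ann. of Math. \textbf{176} (2012), 383--412.

\bibitem{ST} D. A. Spielman and S.-H. Teng, \emph{Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time}, J. ACM \textbf{51} (2004), 385--463.

\bibitem{YC} Y. Yomdin and G. Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math. 1834, Springer, 2004.

\end{thebibliography}

\end{document}
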